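# Solving Smooth, Strongly Concave Stochastic Knapsack Problems Using Finite Automata: One Share Costs Little More Than One Coin

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Stochastic Non-linear Fractional Equality Knapsack (NFEK) problem, a learner divides a unit capacity among $n$ materials. Their marginal values are unknown curves, observed one random bit at a time. Yazidi and Hammer proposed a continuous Learning Automaton (LA) for this problem, arguing that discretization is a handicap here. We ask how many states a finite automaton really needs.

We fix $n$, and assume that the slopes of the curves lie between two negative constants and that the optimal shares are bounded away from zero. Our main result is that the optimal share of one material can be learned, to steady-state mean squared error $\delta^2$, with $O(\delta^{-2}\log^5(1/\delta))$ states. Up to the logarithmic factor, this is the cost of estimating the bias of a coin, although the share depends on $n$ unknown functions. We deduce that $r\le n-1$ shares take $\delta^{-\max(2,r)}$ states up to logarithmic factors, and $\Theta(\delta^{-r}\log(1/\delta))$ states when $r\ge3$. For $n\ge4$, the least worst-case loss in knapsack value with $S$ states is therefore $\Theta((\log S/S)^{2/(n-1)})$.

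**Keywords** Learning Automata, Finite Memory, Stochastic Non-linear Fractional Equality Knapsack, Resource Allocation.

## 1 Introduction

The Stochastic NFEK problem [4, 12] asks us to

$$\text{maximize } f(x)=\sum_{i=1}^n\int_0^{x_i}p_i(u)\,du\quad\text{subject to}\quad\sum_i x_i=1,\ x_i\ge0,$$

where the decreasing functions $p_i:[0,1]\to[0,1]$ are unknown. At each instant the learner proposes an allocation $x$. Material $i$ is drawn with probability $x_i$, and the learner sees $i$ together with a Bernoulli response of mean $p_i(x_i)$.

Fix $n\ge2$, $0<\mu\le1/4$, $L\ge1$ and $0<\kappa<1/n$. Throughout, we consider the class $\mathcal E$ of environments for which

$$\mu(y'-y)\le p_i(y)-p_i(y')\le L(y'-y)\qquad(0\le y<y'\le1)\tag{1}$$

and whose optimum $x^*$ has all $x_i^*\ge\kappa$. The benchmark $p_i(y)=0.7e^{-iy}$ of [12] belongs to such a class. At the optimum, all the $p_i(x_i^*)$ equal a common *price* $\lambda^*$, and hence

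$$\tfrac{\mu}{2}\|x-x^*\|_2^2\le f(x^*)-f(x)\le\tfrac L2\|x-x^*\|_2^2.\tag{2}$$

An *$S$-state automaton* has an initial state, an allocation for each state, and a time-invariant randomized rule that takes the state and the observation to the next state. It has no clock and no other memory. For $1\le r\le n-1$, let $S_r(\delta)$ be the least $S$ for which some automaton satisfies

$$\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\sum_{i\le r}\big(x_i(t)-x_i^*\big)^2\le\delta^2\quad\text{in every environment of }\mathcal E.$$

The case $r=1$ asks for one share, such as the polling rate of one web page. The case $r=n-1$ is the whole problem.

Yazidi and Hammer [12, Section 3.1] contend that discretization, which usually benefits LA, is harmful for knapsack problems. Their evidence concerns one particular discretized machine. We ask how much of that cost is inherent, that is, how fast $S_r(\delta)$ grows as $\delta\to0$. Implied constants may depend on $n,\mu,L,\kappa$ unless we say otherwise.

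## 2 Finite-Memory Learning: State-of-the-Art

Hellman and Cover [5] determined how well a finite automaton can test two hypotheses. For estimating the bias of a coin with $S$ states, Samaniego [8] attained mean squared error $O(1/S)$, and Leighton and Rivest [7] proved this optimal. Berg, Ordentlich and Shayevitz [1] attained it deterministically by linking small threshold tests, and they survey the area in [2]. Wu, Wang and Deng [10] recently studied the memory needed for high-dimensional mean estimation, using time-varying transitions.

Those works concern passively observed samples. In the knapsack, the unknowns are whole functions, and the automaton must spend states on remembering where it is probing them. Fontaine, Mannor and Perchet [3] bound the regret for separable concave allocation from noisy gradients, but they do not restrict memory. We know of no earlier determination of the number of states needed for the NFEK problem.

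### 2.1 The Hierarchical and Continuous Solutions

The H-TRAA of Granmo and Oommen [4] places an $N$-state two-material automaton at each internal node of a binary tree, so it has $N^{n-1}$ states. Two materials already require order $\delta^{-2}$ states (Theorem 3). Giving that many to every node yields a machine of size $\delta^{-2(n-1)}$. The continuous scheme of [12] dispenses with the tree and stores a real vector instead.

### 2.2 Contributions of this Paper

For the class $\mathcal E$ we prove the following.

1. One share can be learned with $O(\delta^{-2}\log^5(1/\delta))$ states, where the constant is polynomial in $n$, $L$, $1/\mu$ and $1/\kappa$. The exponent 2 is optimal.
2. Two shares take between $\Omega(\delta^{-2}\log(1/\delta))$ and $O(\delta^{-2}\log^6(1/\delta))$ states. Thus three materials cost hardly more than two.
3. For $3\le r\le n-1$, we have $S_r(\delta)=\Theta(\delta^{-r}\log(1/\delta))$.
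4. Our automata reach their accuracy from any state in time polynomial in $1/\delta$.

Several ingredients are borrowed. We estimate a probability through threshold tests, as in [1]. Recovering a number from a residue and a rough estimate is the binning idea of Wyner and Ziv [11]. Assembling digits from the least significant end is familiar from phase estimation [6], and recomputing in place of storing goes back at least to Savitch [9]. The second lower bound extends the cut argument of [5]. The main new steps are Lemma 2 and the recursion of Theorem 1.

### 2.3 Paper Organization

Section 3 constructs and analyzes our machine, the Residue Learning Automaton (RLA). Section 4 proves the lower bounds, and Section 5 states what remains open.

## 3 An RLA Solution to Resource Allocation

### 3.1 The Need to Forget

A direct solution searches for the price by testing whether $p_i(y)$ exceeds a candidate $\lambda$. During such a test it holds $y$, $\lambda$ and a counter of evidence. Each has about $1/\delta$ values, which gives $\delta^{-3}$ states. Comparing two materials directly has the same cost, since the second amount takes the place of $\lambda$. Only for $n=2$ does one amount determine the other. To reach the exponent 2, the automaton must avoid holding three such quantities at once.

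### 3.2 Overview of the RLA Solution

We show that the *last digits* of $p_i(y)$ can be read with about $\delta^{-2}$ states in total, provided that $y$ is erased in the process. Near the optimum, last digits suffice to compare marginal values. The erased amount is close to $x_i^*$, so a coarser copy of the automaton can find it again.

A copy that is $B$ times coarser is about $B^2$ times smaller. We arrange to remember only $O(B\log B)$ possibilities while it runs, so the recursion costs a constant factor.

### 3.3 Details of the RLA Solution

We describe automata as programs. Computation between observations is part of the transition rule, so a state consists only of the instruction and registers retained while an observation is awaited. Running procedures in sequence adds their sizes. Running one while retaining $h$ possible register contents multiplies its size by $h$.

#### 3.3.1 Measuring a Difference

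To sample a Bernoulli variable of mean $p_i(y)$, give the amount $y>0$ to material $i$, give the rest to another material, and wait until $i$ is drawn.

Let $\Delta=p_i(y)-p_i(y')$, let $|\tau|\le3/2$, and let $M$ and $\ell$ be positive integers. A *comparison* of $\Delta$ with $\tau$ runs a $\pm1$ walk from $0$ until it reaches $\pm H$, where $H=4M\ell$. For each step it samples $V$ and $V'$, of means $p_i(y)$ and $p_i(y')$, and moves up with probability

$$\tfrac12+\tfrac18(V-V'-\tau).$$

We also allow $V'=0$, in which case $\Delta=p_i(y)$.

The comparison *errs* if $|\Delta-\tau|\ge1/(2M)$ and the walk exits against the sign of $\Delta-\tau$. The drift is $(\Delta-\tau)/4$. By the gambler's ruin formulas, the error probability is at most $e^{-H/(4M)}=e^{-\ell}$, and the mean number of walk steps is at most $H^2$.

One value of $\ell$ is used everywhere. **All guarantees before Theorem 2 refer to runs in which no comparison errs.** On other runs, if a register leaves its stated range or a search finds nothing, the program halts with a fixed output.

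**Lemma 1** *Fix $i,y,y'$ and $M$, and suppose that $|\Delta|\le R\le1$. There is a procedure, MEASURE, with $O((RM+1)M\ell)$ states that returns an integer within $1$ of $M\Delta$. The constant is absolute.*

*Proof* For $a=-\lceil RM\rceil,\dots,\lceil RM\rceil$, compare $\Delta$ with $(a+\frac12)/M$. Return the first $a$ at which the walk exits downwards, or the last $a$ if there is none. A downward exit at $a$ gives $M\Delta<a+1$, and an upward exit at $a-1$ gives $M\Delta>a-1$. At the two ends of the range, $|\Delta|\le R$ supplies the missing inequality. ∎

#### 3.3.2 Reading the Last Digits

**Lemma 2** *Let $N=2^k$ with $k\ge1$, and let $Q$ be a positive integer. For each $i$ there is a procedure, READ, that takes $z\in\{1,\dots,N\}$, erases it, and returns the residue modulo $Q$ of an integer $\rho$ with*

$$|\rho-Np_i(z/N)|\le1.$$

*It has $O(LQN^2k^4\ell)$ states in total, over all inputs. The constant is absolute.*

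*Proof* Put $y_l=2^{-l}\lceil2^lz/N\rceil$. Then $y_k=z/N$ and $y_0=1$. Moreover, $y_{l-1}$ is a function of $y_l$ and differs from it by at most $2^{-l}$. We have

$$p_i(z/N)=p_i(1)+\sum_{l=1}^k\big(p_i(y_l)-p_i(y_{l-1})\big).$$

Let $m=2(k+1)$ and $M=mN$. For $l=k,\dots,1$, retain only $l$, $y_l$ and an accumulator modulo $mQ$. Measure the $l$-th difference with $R=\min(1,L2^{-l})$, add the result to the accumulator, and replace $y_l$ by $y_{l-1}$. Finally, at stage $l=0$, measure and add $p_i(1)$.

The unreduced sum $\sigma$ is within $k+1=m/2$ of $mNp_i(z/N)$. Hence $\rho=\lfloor\sigma/m+\frac12\rfloor$ has the required accuracy, and $\sigma\bmod mQ$ determines $\rho\bmod Q$.

There are $2^l$ values of $y_l$, so stage $l$ uses

$$2^l\cdot mQ\cdot O\big((L2^{-l}M+1)M\ell\big)=O(LQmM^2\ell)$$

states. Summing over the $k+1$ stages proves the bound. ∎

The saving comes from the cancellation of $2^l$ against $2^{-l}$: the more precisely the amount is remembered, the narrower the range of the difference being measured.

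#### 3.3.3 Inverting a Curve

Let $X_i$ be the inverse of $p_i$, extended by $0$ above $p_i(0)$ and by $1$ below $p_i(1)$. It is non-increasing and $(1/\mu)$-Lipschitz, and $X_i(\lambda^*)=x_i^*$. By enlarging $\mathcal E$, we may suppose in this section that $L$ and $1/\mu$ are integers. Put $a_0=2/\mu+1$.

**Lemma 3** *Let $\xi=MX_i(j/M)$. Scan upwards through an interval of integers $z\in[1,M]$ that contains all those within $a_0$ of $\xi$. At each $z$, estimate $Mp_i(z/M)-j$ to within $2$. Stop at the first non-positive estimate, or on reaching $M$. Then the scan stops within $a_0$ of $\xi$.*

*Proof* By (1), the estimate is positive if $z<\xi-2/\mu$ and non-positive if $z\ge\xi+2/\mu$. Also $0\le\xi\le M$. ∎

#### 3.3.4 Locating One Share

Define the integers

$$a_1=L(1/\mu+2a_0+2),\qquad a_2=a_1/\mu+a_0,\qquad a_3=La_2+1,$$

$$q=4a_2+1,\qquad K=2n(4a_3/\mu+a_0+1)+1.$$

Let $B\ge2$ be a power of two, to be chosen later. None of the preceding constants depends on $B$. Put

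$$Q=8a_3B,\qquad W=(2a_3/\mu+a_2+a_0)B,$$

and let $N_0$ be the least power of two above $2W/\kappa$.

For each $N\in\{N_0,N_0B,N_0B^2,\dots\}$ we build a procedure $\mathrm{LOCATE}_N(i)$ that returns an integer within $a_2$ of $Nx_i^*$. The case $N=N_0$ is a direct search, given in the proof of Theorem 1. For $N>N_0$, the procedure works with a candidate price $j/N$, of which it stores only $j\bmod Q$.

The following subroutine finds how much of material $i$ is demanded at that price.

**DEMAND$(i)$.**

1. Call $\mathrm{LOCATE}_{N/B}(i)$. Keep the answer modulo $q$ as a tag, and let $y$ be $B$ times the answer.
2. Apply READ to $y$, obtaining $\rho\bmod Q$. Keep $\rho\bmod8$ as a second tag. **Overwrite** $j\bmod Q$ with $(j-\rho)\bmod Q$.
3. Call $\mathrm{LOCATE}_{N/B}(i)$ again, and use the first tag to recover $y$.
4. Recover $j-\rho$ as its residue of least absolute value. Retaining $y$, scan $z=y-W,\dots,y+W$. At each $z$, measure $p_i(z/N)-p_i(y/N)$ with $M=N$ and $R=\min(1,LW/N)$. Pass to the caller the first $z$ whose result is at most $j-\rho$.
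5. Apply READ to $y$ again. Use the second tag to recover the original $\rho\bmod Q$, and restore $j\bmod Q$.

The overwriting is essential to our count. Retaining both $j$ and $\rho$ modulo $Q$ during Step 3 would multiply the size of the recursive call by more than $B^2$.

**$\mathrm{LOCATE}_N(i)$, for $N>N_0$.**

- *Initialization.* Call $\mathrm{LOCATE}_{N/B}(1)$ and apply READ, for material 1, to $B$ times the answer. Let $j$ be the resulting $\rho$.
- *Refinement.* For $v=B/2,B/4,\dots,1$, try the candidates $j+tv$, $t=-2a_3,\dots,2a_3$, updating the price register in place. For each candidate, run DEMAND for every material $b$. As each result $z_b$ appears, use it to accumulate
$$\sigma=\sum_{b=1}^n\lfloor z_b/v\rfloor-N/v$$
modulo $K$, and then discard it. Adopt as the new $j$ the first candidate for which the least absolute residue of $\sigma$ has absolute value at most $n(1/\mu+a_0+1)$.
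- *Output.* Run Steps 1–4 of DEMAND$(i)$ and return $z$.

### 3.4 The Formal Analysis of the RLA

In this section a *polynomial constant* is a quantity bounded by a fixed polynomial in $n$, $L$, $1/\mu$ and $1/\kappa$.

#### 3.4.1 Analysis of the Recursion

**Theorem 1** *There are polynomial constants $B$ and $C$ with the following property. For every $N=N_0B^k$ with $k\ge0$, the procedure $\mathrm{LOCATE}_N(i)$ has at most $C\ell N^2\log^4N$ states. In every environment of $\mathcal E$, if no comparison errs, it returns an integer within $a_2$ of $Nx_i^*$.*

*Proof* We use induction on $k$, in four parts.

**Part 1: The base case.** Let $M=2n(3a_0+1/\mu)N_0$. For $j=0,\dots,M$ and each material $b$, Lemmas 1 and 3 give an integer $z_b$ within $a_0$ of $\xi_b=MX_b(j/M)$. Retain only their running sum, and accept the first $j$ with

$$\Big|\sum_bz_b-M\Big|\le n(a_0+1/\mu).$$

The integer nearest to $M\lambda^*$ passes this test. Any accepted $j$ satisfies $|\sum_b(\xi_b-Mx_b^*)|\le n(2a_0+1/\mu)$. The summands all have the same sign, so each obeys this bound.

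Now recompute $z_i$. It satisfies $|z_i/M-x_i^*|\le1/(2N_0)$, so the integer nearest to $N_0z_i/M$ is within $1\le a_2$ of $N_0x_i^*$. The search has $O(n^2M^5\ell)$ states.

**Part 2: Correctness of DEMAND.** Let $N>N_0$ and $\Lambda=N\lambda^*$, and suppose that

$$|j-\Lambda|\le2a_3B.\tag{3}$$

By induction, $|y-Nx_i^*|\le a_2B$. Since $p_i(x_i^*)=\lambda^*$, Lemma 2 gives

$$|\rho-\Lambda|\le La_2B+1\le a_3B.\tag{4}$$

Thus $|j-\rho|\le3a_3B<Q/2$, and Step 4 recovers $j-\rho$ correctly.

The two answers of $\mathrm{LOCATE}_{N/B}(i)$ differ by at most $2a_2<q/2$, so Step 3 recovers $y$. The two readings of $y$ differ by at most $2$, and $8$ divides $Q$, so Step 5 recovers $\rho\bmod Q$.

Let $\xi=NX_i(j/N)$. By (3), $|\xi-y|\le(2a_3/\mu+a_2)B\le W-a_0$. Every scanned $z$ satisfies $|z-Nx_i^*|\le2W<\kappa N$, and therefore lies in $[1,N]$. The measured value minus $j-\rho$ is within $2$ of $Np_i(z/N)-j$. Lemma 3 now gives

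$$|z-NX_i(j/N)|\le a_0.\tag{5}$$

**Part 3: Correctness of the refinement.** Put $D(j)=\sum_bNX_b(j/N)-N$. Under (3) we have $|j/N-\lambda^*|<\mu\kappa$, so $j/N$ lies in the range of every $p_b$. By (1),

$$\frac nL|j-\Lambda|\le|D(j)|\le\frac n\mu|j-\Lambda|.\tag{6}$$

We claim that stage $v$ begins with $|j-\Lambda|\le2a_3v$. For $v=B/2$ this is (4). Assume it for stage $v$. Every candidate $j'$ is then within $4a_3v\le2a_3B$ of $\Lambda$, so (3) applies to it. By (5),

$$|\sigma-D(j')/v|\le n(a_0+1).$$

With (6), this gives $|\sigma|\le n(4a_3/\mu+a_0+1)<K/2$. The residue therefore determines $\sigma$.

Some candidate is within $v$ of $\Lambda$, and it passes the test by (6). Conversely, a candidate that passes has $|D(j')|\le n(1/\mu+2a_0+2)v$. By (6) again,

$$|j'-\Lambda|\le a_1v\le a_3v.$$

This is the claim for stage $v/2$. After the last stage we have $|j-\Lambda|\le a_1$. By (5), the output is within $a_1/\mu+a_0=a_2$ of $Nx_i^*$.

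**Part 4: The number of states.** During a recursive call the procedure retains one residue modulo $Q$, the stage $v$, the index $t$, a material index, a residue modulo $K$, the two tags and its current instruction. Only the first two of these have ranges that depend on $B$. They therefore take

$$h\le C_0B\log B$$

joint values, where $C_0$ is a polynomial constant independent of $B$. Choose the least power of two $B\ge2$ with $C_0B\log B\le B^2/2$. Then $B$, $Q$, $W$ and $N_0$ are polynomial constants.

Outside the recursive calls, the same registers accompany either READ or the scan of Step 4. READ has $O(LQ\ell N^2\log^4N)$ states. The scan retains $y$ and $z-y$ while it measures, so it has $O(N\cdot W\cdot LWN\ell)$ states.

Let $G(N)$ be the largest size of $\mathrm{LOCATE}_N(i)$ over $i$. For a polynomial constant $C_1$, we have shown that

$$G(N)\le\frac{B^2}2\,G(N/B)+C_1\ell N^2\log^4N.$$

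The bound follows by induction, with any $C\ge2C_1$ that covers Part 1. ∎

#### 3.4.2 Main Theorem

**Theorem 2** *For the class $\mathcal E$, for $1\le r\le n-1$ and for $0<\delta\le1/2$,*

$$S_r(\delta)=\begin{cases}O(\delta^{-2}\log^5(1/\delta)),&r=1,\\ O(\delta^{-2}\log^6(1/\delta)),&r=2,\\ O(\delta^{-r}\log(1/\delta)),&r\ge3.\end{cases}$$

*For $r=1$ the constant is polynomial. From any starting state, the automata have mean squared error at most $\delta^2$ at every time beyond a polynomial in $1/\delta$.*

*Proof* Take the least $N=N_0B^k$ with $k\ge1$ and $ra_2^2/N^2\le\delta^2/4$.

**Part 1: Assembling the shares.** For $r=1$, we simply run $\mathrm{LOCATE}_N(1)$. For $r\ge2$, we compute $z_i=\mathrm{LOCATE}_N(i)$ for $i=1,\dots,r$, but retain only $z_i\bmod qB$.

Then, for $m=1,\dots,k$ and each $i\le r$, we call $\mathrm{LOCATE}_{N/B^m}(i)$ while knowing $z_i\bmod qB^m$. The answer, multiplied by $B^m$, is within $2a_2B^m<qB^m/2$ of $z_i$. Together with the residue, it determines $z_i$. We then retain $z_i\bmod qB^{m+1}$, or $z_i$ itself when $m=k$.

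The retained registers take $O(B^{mr})$ values at level $m$. Writing $U_m=N/B^m$, the total size is

$$O\Big(\ell N^r\sum_{m=0}^kU_m^{2-r}\log^4U_m\Big).$$

This is $O(\ell N^2\log^5N)$ for $r=2$, and $O(\ell N^r)$ for $r\ge3$.

The program ends by entering, and staying in, one of $O(N^r)$ terminal states. There the first $r$ shares are the Euclidean projection of $z/N$ onto $\{u\ge0:\sum_iu_i\le1\}$, and material $n$ receives the remainder. If no comparison has erred, the squared error is at most $\delta^2/4$.

**Part 2: Errors and restarts.** Every loop over comparisons keeps its index in the state. Consequently, the number of comparisons in any run is at most the size $J$ of the program for $\ell=1$. Choose $\ell=\lceil\ln(8J/\delta^2)\rceil$, which is $O(\log(1/\delta))$. A run then contains an error with probability at most $\delta^2/8$.

All walk lengths $H$, and the reciprocals of all probed amounts, are polynomially bounded in $N$. The mean running time therefore has a bound $T_0$ that is polynomial in $N$ and uniform over $\mathcal E$.

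Finally, from every state let the automaton restart with probability $\gamma=\delta^2/(8T_0)$. This adds no states. At time $t$, the probability that no restart has occurred is $(1-\gamma)^t$. The probability that the run begun at the last restart is unfinished is at most

$$\sum_{u\ge0}\gamma\Pr(\text{running time}>u)\le\gamma T_0.$$

The squared error never exceeds $2$, so its mean at time $t$ is at most

$$\delta^2/4+2\big(\delta^2/8+\delta^2/8+(1-\gamma)^t\big).$$

This is at most $\delta^2$ once $t\ge\gamma^{-1}\ln(8/\delta^2)$. ∎

## 4 Optimality Results

**Theorem 3** *For the class $\mathcal E$, for $1\le r\le n-1$ and for all sufficiently small $\delta$,*

$$S_r(\delta)=\Omega(\delta^{-2})\qquad\text{and}\qquad S_r(\delta)=\Omega\big(\delta^{-r}\log(1/\delta)\big).$$

*Proof* For $a\in[\kappa,1/n]^r$, let $x^a$ be the allocation whose first $r$ shares are $a$ and whose other shares are equal. The environment

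$$p_i^a(y)=\tfrac12+\mu(x_i^a-y)$$

belongs to $\mathcal E$, has optimum $x^a$, and takes values in $[1/4,3/4]$. Consider an $S$-state automaton with error at most $\delta^2$ throughout $\mathcal E$.

**Part 1: Reduction from a coin.** We use the theorem of Leighton and Rivest [7], as stated in [1]. There is an absolute $c>0$ such that every time-invariant randomized $S$-state estimator of a Bernoulli parameter $\theta\in[0,1]$ has worst-case long-run mean squared error at least $c/S$.

Take all $a_i=\kappa+(1/n-\kappa)\theta$. The response probabilities are affine in $\theta$, so a randomized transition can simulate one knapsack observation from one toss of the coin. Rescaling the first share estimates $\theta$ with error $O(\delta^2)$. This proves the first bound.

**Part 2: A finite family of chains.** Write $|\cdot|$ for the $\ell_1$ norm on $\mathbb R^r$. Let $\varepsilon=10\sqrt r\,\delta$, and let $\mathcal G\subset[\kappa,1/n]^r$ be an $\varepsilon$-separated set of $m=\Omega(\delta^{-r})$ points, with $m\ge2$. Its diameter is less than $1$.

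Delete the unreachable states, which are the same for every $a$, and add a restart probability $\gamma>0$. For $a\in\mathcal G$, the resulting transition matrix $P_a$ is irreducible. Its stationary law $\pi_a$ is an Abel average of the original state distributions, and so tends to their Cesàro limit as $\gamma\to0$. Fix $\gamma$ so small that the error under each $\pi_a$ is at most $2\delta^2$.

Both responses always have probability at least $1/4$, and $|p_i^a-p_i^b|\le|a-b|/4$. Hence

$$e^{-|a-b|}P_a(s,s')\le P_b(s,s')\le e^{|a-b|}P_a(s,s').\tag{7}$$

Let $g(s)\in\mathcal G$ be nearest to the first $r$ shares of state $s$. The triangle and Cauchy–Schwarz inequalities give $\sum_s\pi_b(s)|g(s)-b|^2\le8r\delta^2$.

Put $k=\ln(1/\varepsilon)$. We have $e^{ku}\le e(u/\varepsilon)^2$ on $[\varepsilon,1]$, because this holds at both endpoints and $ku-2\ln u$ is convex. Therefore

$$\sum_{s:\,g(s)\ne b}\pi_b(s)\,e^{k|g(s)-b|}\le\frac{8e}{100}<\frac14.\tag{8}$$

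**Part 3: Depths.** Define

$$F_{a,s}(u)=\sum_{b\ne a}e^{u|a-b|}\pi_b(s).$$

This function increases continuously from $0$ to $\infty$. Call the solution of $F_{a,s}(u)=\pi_a(s)$ the *$a$-depth* of $s$. Positive $a$-depth means that $\pi_a(s)>\sum_{b\ne a}\pi_b(s)$. Thus each state has positive depth for at most one $a$.

We claim that consecutive values of the $a$-depth differ by at most $2$. Otherwise, for some $u$, the states split into non-empty sets $U$ and $V$, with depths above $u+1$ and below $u-1$ respectively. By stationarity,

$$\Phi_b:=\sum_{s\in U}\pi_b(s)P_b(s,V)=\sum_{s\in V}\pi_b(s)P_b(s,U).$$

The first expression, with (7) and irreducibility, gives

$$\sum_{b\ne a}e^{u|a-b|}\Phi_b\le\sum_{s\in U}F_{a,s}(u+1)P_a(s,V)<\Phi_a.$$

The second gives

$$\sum_{b\ne a}e^{u|a-b|}\Phi_b\ge\sum_{s\in V}F_{a,s}(u-1)P_a(s,U)>\Phi_a.$$

This contradiction proves the claim.

**Part 4: Counting.** Summing (8) over $b$ yields

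$$\sum_a\ \sum_{s:\,g(s)=a}F_{a,s}(k)\le m/4.$$

The inner sum is therefore below $3/4$ for at least $2m/3$ points $a$. By (8), $\pi_a(g=a)\ge3/4$, so each such $a$ has a state of $a$-depth greater than $k$.

It also has a state of non-positive $a$-depth, because $\sum_sF_{a,s}(0)=m-1\ge1$. By Part 3, more than $k/2$ states have positive $a$-depth. These sets of states are disjoint for different $a$, so $S\ge mk/3$. ∎

**Corollary 1** *Over $\mathcal E$, the least worst-case long-run mean of $f(x^*)-f(x(t))$ attainable with $S$ states is*

$$\Theta\big((\log S/S)^{2/(n-1)}\big)\qquad\text{for every fixed }n\ge4.$$

*For $n=2$ and $n=3$ it lies between $\Omega(1/S)$ and $O(\log^6S/S)$.*

*Proof* Take $r=n-1$. The squared error in the first $n-1$ shares is within a factor $n$ of $\|x-x^*\|_2^2$. Apply (2) and invert the bounds of Theorems 2 and 3. ∎

## 5 Conclusions and Further Work

For smooth, strongly concave knapsacks with an interior optimum, the exponent of the number of states is $\max(2,r)$. It depends only on how many shares must be reported. For $n\ge4$, learning the entire allocation costs one logarithmic factor more than the $\delta^{-(n-1)}$ states needed to write it down, and that factor is unavoidable. In terms of memory, discretization is thus far less costly than the hierarchical design suggests.

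These results do not dispute the simplicity or the observed speed of the continuous scheme of [12]. Our constants are large, we have not optimized the running time, and we report no experiments.

Three questions remain open:

- What are the correct logarithmic factors for one and two shares?
- Does the exponent 2 survive when the curves may jump? Lemma 2 uses the upper bound in (1).
- Can one automaton be nearly optimal in both states and observations?

## References

1. T. Berg, O. Ordentlich, and O. Shayevitz. Deterministic finite-memory bias estimation. In *Conference on Learning Theory*, 2021. arXiv:2206.09390.
2. T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225.
3. X. Fontaine, S. Mannor, and V. Perchet. An adaptive stochastic optimization algorithm for resource allocation. In *Algorithmic Learning Theory*, 2020. arXiv:1902.04376.
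4. O.-C. Granmo and B. J. Oommen. Solving stochastic nonlinear resource allocation problems using a hierarchy of twofold resource allocation automata. *IEEE Transactions on Computers*, 59(4):545–560, 2010.
5. M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3):765–782, 1970.
6. A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
7. F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32(6):733–742, 1986.
8. F. J. Samaniego. Estimating a binomial parameter with finite memory. *IEEE Transactions on Information Theory*, 19(5):636–643, 1973.
9. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.
10. Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
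11. A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 22(1):1–10, 1976.
12. A. Yazidi and H. L. Hammer. Solving stochastic nonlinear resource allocation problems using continuous learning automata. *Applied Intelligence*, 48, 2018.
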